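\documentclass[11pt, oneside]{amsart}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\bnu}{{\boldsymbol\nu}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\vol}{vol}

\title[Optimal discretization of inverse potential problems]{On the optimal rate of discretization for TV-norm regularized inverse potential problems}
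\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract.} We determine how fast the TV-norm regularized inverse magnetization problem in $\R^3$ can be discretized by a space of measures chosen before the data. The field is measured on a rectangle whose plane leaves the sample strictly on one side. The error is that of the optimal value, in the worst case over bounded data, for a fixed small regularization parameter. On every infinite compact sample, $n$ suitably placed dipoles give an error $O(\sqrt{\log n}/n)$. For each $\alpha<1$ we construct a $C^{1,\alpha}$ surface on which no $n$-dimensional space of measures does better, up to a constant, for any $n$. On convex bodies and on planar samples of positive area the optimal order is $1/n$.}

\section{Notation and preliminaries}

Fix $N\ge2$ and put $d=N-1$. Points of $\R^N$ are written $x=(x',\bar x)$ with $x'\in\R^d$ and $\bar x\in\R$. We denote by $B$ the closed unit ball, by $B'$ a larger concentric closed ball, and by $S$ an infinite compact subset of $B$. The space $\M(S)^N$ of $\R^N$-valued measures on $S$ carries the Euclidean total variation norm $\|\cdot\|_{TV}$. For a finite set $X\subset S$, we write $V(X)=\M(X)^N$ for the space of sums of dipoles located on $X$. The letters $c,C$ stand for positive constants that may change from line to line.

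Let $\HH$ be a real Hilbert space. We consider forward operators $A:\M(B')^N\to\HH$ given by $\langle g,A\bmu\rangle=\int A^*g\cdot d\bmu$, and we make two hypotheses.
\begin{enumerate}[label=(H\arabic*)]
\item The map $A^*:\HH\to C(B')^N$ is linear and bounded, and each $A^*g$ is the gradient of a harmonic function in the interior of $B'$.
\item The closure of the range of $A^*$ contains the space $\mathcal P$ of gradients of harmonic polynomials of degree at most $3$.
\end{enumerate}
Only the lower bounds use (H2).

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
The main example is the inverse magnetization problem of \cite{BVHNS}. Here $N=3$, $Q$ is a rectangle in a plane disjoint from $B'$, $\HH=L^2(Q)$, $\mathbf v$ is a unit vector, and
\[
A\bmu=\mathbf v\cdot\nabla\Phi_\bmu\big|_Q,\qquad
\Phi_\bmu(x)=\frac1{4\pi}\int\nabla_y\frac1{|x-y|}\cdot d\bmu(y).
\]
Both hypotheses hold, by Lemma~\ref{lemma|magnet}. A compact sample lying strictly on one side of a plane is contained in a ball that misses the plane, so the inclusion $S\subset B$ is only a choice of origin and unit of length.}}
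\medskip

The regularized inverse problem with datum $f\in\HH$ and parameter $\lambda>0$ is to minimize
\[
\F_{\lambda,f}(\bmu)=\|f-A\bmu\|_\HH^2+\lambda\|\bmu\|_{TV}
\]
over $\M(S)^N$. Baratchart, Hardin and Villalobos Guill\'en \cite{BHV} discretize it by restricting $\bmu$ to a subspace $V\subset\M(S)^N$, whose quality they measure by
\[
\kappa(V)=\sup_{\substack{\bmu\in\M(S)^N\\ \|\bmu\|_{TV}=1}}\ \inf_{\bnu\in V}\
\max\bigl\{\|A(\bmu-\bnu)\|_\HH,\ \bigl|\|\bmu\|_{TV}-\|\bnu\|_{TV}\bigr|\bigr\}.
\]
We shall also consider the error actually made on the optimal value:
\[
\E_\lambda(V)=\sup_{\|f\|_\HH\le1}\Bigl(\inf_V\F_{\lambda,f}-\inf_{\M(S)^N}\F_{\lambda,f}\Bigr).
\]
The first quantity controls the second, as in \cite[Lemma 4.1]{BHV}. Indeed, if $\F_{\lambda,f}(\bmu)\le\F_{\lambda,f}(0)\le1$, then $\|f-A\bmu\|_\HH\le1$ and $\|\bmu\|_{TV}\le1/\lambda$. Hence $\E_\lambda(V)\le\delta(2+\lambda+\delta)$ with $\delta=\kappa(V)/\lambda$. Since $\kappa(V)\le\max\{1,\|A\|\}$, we get
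\begin{equation}\label{eq|Ekappa}
\E_\lambda(V)\le C_\lambda\,\kappa(V).
\end{equation}

It is shown in \cite[Lemma A.2]{BHV} that $\kappa(V_n)\to0$ along nested weak-star closed spaces whose union is dense for weak-star convergence together with convergence of the norms. No rate is given. The same authors have since proved uniqueness of the minimizer on slender sets \cite{BHVu}. Our purpose is to find how fast $\kappa(V_n)$ can tend to zero, and the answer is as follows.
\begin{itemize}
\item Under (H1), every $S$ carries nested spaces $V_n$, consisting of dipoles at no more than $n$ points, such that $\kappa(V_n)\le C(\sqrt{\log n}/n)^{2/d}$ with $C$ independent of $S$ (Theorem~\ref{thm|upper}).
\item Under (H1) and (H2), for each $\alpha<1$ there is a $C^{1,\alpha}$ graph $S$ on which, for all $n\ge2$, every $n$-dimensional space has $\kappa(V)\ge c(\sqrt{\log n}/n)^{2/d}$. The same is true of $\E_\lambda(V)/\lambda$ for small $\lambda$ (Theorem~\ref{thm|surface}).
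\item Under (H1), the logarithm can be dropped from the upper bound if $S$ lies in a hyperplane or satisfies an interior corkscrew condition. If (H2) holds too, the order $n^{-2/d}$ is optimal on convex bodies, on $C^2$ domains and on subsets of a hyperplane of positive $d$-dimensional measure (Corollary~\ref{coro|order}).
\end{itemize}
The lower bounds hold for arbitrary subspaces, not only for the spaces generated by mutually singular measures (GSM spaces) of \cite{BHV}. They do not apply to methods that adapt $V$ to the datum.

The closest quantitative result that we know is the error bound $O(h^2)$ for grids of step $h$ due to Flinth, de Gournay and Weiss \cite[Lemma 3.5]{FGW}. It concerns scalar measures on an open set and $C^2$ kernels vanishing at the boundary, and gives the order $n^{-2/N}$ on a uniform grid. In the present setting harmonicity saves one dimension, however irregular $S$ may be. The reason is Theorem~\ref{thm|mesh}, which extends from affine to harmonic functions the theorem of Dudley \cite{Dud} and Bronshteyn and Ivanov \cite{BI} on approximation by polytopes.

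Three ideas are borrowed. Counting points by pairing a convex region with its polar and applying Mahler's inequality comes from Arya, da Fonseca and Mount \cite{AFM}. Splitting the scales according to the dominant homogeneous term of a harmonic function is familiar from the work of Naber and Valtorta \cite{NV}. Finally, Lemma~\ref{lemma|disjoint} is in the spirit of the lower bounds of Korovkin \cite{Kor} and Vasil'ev \cite{Vas} for positive operators of finite rank, the TV-norm playing the role of positivity.

\section{Peak fields and lower bounds}\label{sec|peak}

In this section and the next we assume (H1) and (H2). We first construct elements in the range of $A^*$ whose modulus has a prescribed shape.

\begin{lemma}\label{lemma|peak}
There are $\tau\in(0,1)$ and $G>0$, depending only on $A$, with the following property. If $x\in B$, $|\be|=1$ and $|p|\le2N$, then there is $g\in\HH$ with $\|g\|_\HH\le G$, $|A^*g(x)|=1$ and
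\begin{equation}\label{eq|peak}
|A^*g(x+v)|^2\le1+\tau\Bigl(p\cdot v+N(\be\cdot v)^2-\tfrac12|v|^2\Bigr)\qquad\text{whenever }x+v\in B.
\end{equation}
\end{lemma}
\begin{proof}
Choose orthonormal coordinates in which $\be$ is the last basis vector. The polynomial
\[
U(v)=\bar v\,p'\cdot v'+\frac{\bar p}2\Bigl(\bar v^2-\frac{|v'|^2}d\Bigr)+\frac d3\bar v^3-\bar v|v'|^2
\]
is harmonic and satisfies $\be\cdot\nabla U=p\cdot v+N\bar v^2-|v|^2$. Moreover $|\nabla U|\le C|v|$ for $|v|\le2$. Put $F(x+v)=\be+\frac\tau2\nabla U(v)$, so that $F\in\mathcal P$. If $\tau$ is small enough, depending only on $N$, then
\[
|F(x+v)|^2\le1+\tau\bigl(p\cdot v+N\bar v^2-\tfrac34|v|^2\bigr),\qquad |v|\le2.
\]

Give $\mathcal P$ the norm of $C^2(B)$, in which the fields $F$ are uniformly bounded, and let $\eta>0$. Applying (H2) and interior estimates for harmonic functions to a basis of $\mathcal P$, we obtain a linear map $T:\mathcal P\to\HH$ with $\|A^*TP-P\|_{C^2(B)}\le\eta\|P\|_{C^2(B)}$. Let $\mathcal T_x$ send a field to its Taylor polynomial of degree $2$ at $x$. By (H1), $\mathcal T_xA^*T$ maps $\mathcal P$ into itself. It differs from the identity by at most $C\eta$, uniformly in $x\in B$.

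For small $\eta$ there is therefore $P\in\mathcal P$ with $\mathcal T_xA^*TP=F$ and $\|P-F\|_{C^2(B)}\le C\eta$. Put $g=TP$. The field $A^*g-F$ has $C^2(B)$-norm at most $C\eta$ and vanishes at $x$ together with its derivative. Thus $|(A^*g-F)(x+v)|\le C\eta|v|^2$. Fixing $\eta$ small enough gives \eqref{eq|peak}, and $\|g\|_\HH\le C\|T\|$.
\end{proof}

From now on $\tau$ and $G$ are fixed, and $\lambda_0:=1/G$.

\begin{lemma}\label{lemma|disjoint}
Let $0<\eps\le1$ and let $g_1,\dots,g_m\in\HH$ satisfy $\|g_i\|_\HH\le G$ and $\max_S|A^*g_i|\ge1$. Suppose that the sets
\[
U_i=\{z\in S:\ |A^*g_i(z)|^2>1-\eps\}
\]
are pairwise disjoint. Then every subspace $V\subset\M(S)^N$ with $\dim V<m$ satisfies
\[
\kappa(V)\ge c\,\eps\qquad\text{and}\qquad\E_\lambda(V)\ge c\,\lambda\eps,\quad0<\lambda\le\lambda_0,
\]
where $c>0$ depends only on $A$.
\end{lemma}
\begin{proof}
Dividing $g_i$ by $\max_S|A^*g_i|$ can only shrink $U_i$, so we may assume that this maximum equals $1$. Let it be attained at $x_i$. With $a=1/(2\|A\|)$, put
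\[
\bmu_i=a\,A^*g_i(x_i)\,\delta_{x_i},\qquad f_i=A\bmu_i+\tfrac\lambda2g_i .
\]
Then $\|f_i\|_\HH\le1$. Expanding the square, we get for all $\bnu\in\M(S)^N$ that
\[
\F_{\lambda,f_i}(\bnu)-\F_{\lambda,f_i}(\bmu_i)
=\|A(\bnu-\bmu_i)\|_\HH^2+\lambda\Bigl(\|\bnu\|_{TV}-\int A^*g_i\cdot d\bnu\Bigr).
\]
Both terms on the right are nonnegative, so $\bmu_i$ is a minimizer.

Let $c=\min\{a^2/(4G),a/16\}$ and suppose that $\E_\lambda(V)<c\lambda\eps$. For each $i$, some $\bnu_i\in V$ makes both terms less than $c\lambda\eps$. The first term gives
\[
\|\bnu_i\|_{TV}\ge\langle g_i,A\bnu_i\rangle\ge a-G\sqrt{c\lambda\eps}\ge a/2.
\]
Since $|A^*g_i|\le1-\eps/2$ on $S\setminus U_i$, the second gives $|\bnu_i|(S\setminus U_i)\le2c\le\frac14\|\bnu_i\|_{TV}$. As the $U_i$ are disjoint, it follows for all real $t_i$ that
\[
\Bigl\|\sum_it_i\bnu_i\Bigr\|_{TV}\ge\sum_i|t_i|\bigl(|\bnu_i|(U_i)-|\bnu_i|(S\setminus U_i)\bigr)\ge\frac a4\sum_i|t_i|.
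\]
So the $\bnu_i$ are linearly independent, contradicting $\dim V<m$. The bound on $\kappa(V)$ follows, with a smaller $c$, from \eqref{eq|Ekappa} with $\lambda=\lambda_0$.
\end{proof}

\begin{theorem}\label{thm|lower}
Assume (H1) and (H2), and suppose that $S$ meets the boundary in $\R^N$ of its convex hull in a set of positive $d$-dimensional Hausdorff measure. Then there is $c>0$ such that, for $n\ge1$ and $0<\lambda\le\lambda_0$, every subspace $V\subset\M(S)^N$ of dimension at most $n$ satisfies
\[
\kappa(V)\ge c\,n^{-2/d},\qquad\E_\lambda(V)\ge c\,\lambda\,n^{-2/d}.
\]
\end{theorem}
\begin{proof}
For $0<h\le1$, the intersection contains at least $ch^{-d}$ points $x_i$ at mutual distances at least $h$. Let $\be$ be the outer unit normal to a supporting hyperplane at $x_i$, so that $-2\le\be\cdot(z-x_i)\le0$ for $z\in S$. Lemma~\ref{lemma|peak} with $p=2N\be$ yields $g_i$ such that $|A^*g_i(z)|^2\le1-\frac\tau2|z-x_i|^2$ on $S$. Now apply Lemma~\ref{lemma|disjoint} with $\eps=\tau h^2/8$, where $h$ is a small multiple of $n^{-1/d}$.
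\end{proof}

\begin{rmk}\label{rmk|voxel}
Uniform piecewise constant discretizations, which are among the GSM spaces of \cite[Section 3]{BHV}, obey a stronger lower bound. Let $S$ be a cube, cut into $n$ equal cubes of side $h$, and let $V$ consist of the measures with constant density on each of them. Take $x$ on a face with outer normal $\be$, and $p=2N\be$. The side of $S$ is at most $\sqrt2$, so \eqref{eq|peak} gives $|A^*g(z)|\le1-c|\be\cdot(z-x)|$ on $S$. Averaging over each small cube, we get $\langle g,A\bnu\rangle\le(1-ch)\|\bnu\|_{TV}$ on $V$. On the other hand $\langle g,A\bmu\rangle=1$ for the unit dipole $\bmu=A^*g(x)\delta_x$. Hence $\kappa(V)\ge cn^{-1/N}$.
\end{rmk}

\section{A surface which is hard to discretize}

The quadratic form in \eqref{eq|peak} is a saddle. If $S$ is thin in the direction $\be$, the directions in which the saddle rises miss $S$, and $\be\cdot p$ may then be taken very small. We construct a surface on which logarithmically many orders of magnitude of $\be\cdot p$ produce different peaks.

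\begin{theorem}\label{thm|surface}
Assume (H1) and (H2), and let $0<\alpha<1$. There are $c>0$ and a set $S\subset B$, which is the graph of a $C^{1,\alpha}$ function over a closed cube of $\R^d$, with the following property. For $n\ge2$ and $0<\lambda\le\lambda_0$, every subspace $V\subset\M(S)^N$ of dimension at most $n$ satisfies
\[
\kappa(V)\ge c\Bigl(\frac{\sqrt{\log n}}n\Bigr)^{2/d},\qquad
\E_\lambda(V)\ge c\,\lambda\Bigl(\frac{\sqrt{\log n}}n\Bigr)^{2/d}.
\]
\end{theorem}
\begin{proof}
\emph{Construction.} Fix $0<\gamma<1/10$ such that $2-2\gamma>(1+5\gamma)(1+\alpha)$. Starting from $s_0\in(0,1)$, define $s_k$ by $s_{k+1}^{1+\gamma}=s_k^{1+2\gamma}$, and put
\[
J_k=\gamma\log(1/s_k),\qquad\sigma_k=s_k^{1+3\gamma},\qquad r_k=s_k^{1+5\gamma},\qquad\zeta_k=s_k^{2-2\gamma}.
\]
Choose an integer $m$, depending only on $\gamma$, such that $s_{k+m}^\gamma\le s_k^2$ for all $k$. Let $D\subset\R^d$ be the closed cube of diameter $1$ centered at $0$, and let $D_0,\dots,D_{m-1}$ be disjoint closed cubes in its interior. Finally we take $s_0$ small enough for the inequalities below. Note that $\sum_ks_k^\delta\to0$ as $s_0\to0$, for each $\delta>0$.

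We define blocks and nodes by induction on the stage $k\ge0$. A \emph{block} of stage $k$ is a cube
\[
o+[0,s_k]^d\subset D_{k\bmod m},\qquad o\in10s_k\Z^d,
\]
whose distance to every node of every stage $l<k$ is at least $2r_l$. Its \emph{nodes} are the points $a\in o+\sigma_k\Z^d$ that it contains. To such a node we attach the numbers
\[
u(a)=\frac{a_1-o_1}{s_k}\in[0,1],\qquad
H(a)=\zeta_k\Bigl(2-\frac{e^{-J_ku(a)}}{J_k}\Bigr)\in\bigl[\tfrac32\zeta_k,2\zeta_k\bigr].
\]
The open ball of $\R^d$ with center $a$ and radius $r_k$ will be called the \emph{disc} of $a$. The discs of all nodes of all stages are pairwise disjoint.

There are at least $cs_k^{-d}$ blocks of stage $k$. Indeed, only the stages $l<k$ with $l\equiv k\pmod m$ can exclude a cube. Such a stage has at most $C\sigma_l^{-d}$ nodes, and since $s_k\le r_l$ each of them excludes at most $C(r_l/s_k)^d$ cubes. In all, at most $Cs_k^{-d}\sum_ls_l^{2\gamma d}$ cubes are excluded, which is less than half of the candidates.

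Let $\psi$ be smooth and compactly supported in the open unit ball of $\R^d$, with $0\le\psi\le\psi(0)=1$. We take for $S$ the graph over $D$ of
\[
\varphi(y)=\sum_{k\ge0}\ \sum_{a\text{ node of stage }k}H(a)\,\psi\Bigl(\frac{y-a}{r_k}\Bigr).
\]
The inner sum has $C^{1,\alpha}$-norm at most $C\zeta_kr_k^{-1-\alpha}$, and these numbers are summable by the choice of $\gamma$. Thus $\varphi\in C^{1,\alpha}$. Also $0\le\varphi\le2\zeta_0$, so $S\subset B$.

\smallskip
\emph{The peaks.} Let $0<h\le s_0^{1+\gamma}$. By the definition of $(s_k)$ there is $k$ with
\[
s_k^{1+2\gamma}\le h\le s_k^{1+\gamma}.
\]
We drop the index $k$ from $s,J,\sigma,r,\zeta$. For a node $a$ of stage $k$, put
\[
q=\frac{s^2}\zeta e^{Ju(a)}\in[s^{2\gamma},s^\gamma].
\]
Let $g_a$ be given by Lemma~\ref{lemma|peak} with $x=(a,H(a))\in S$, with $\be$ the last basis vector, and with $p'=(-s,0,\dots,0)$, $\bar p=q$. For $y\in D$ and $\rho=|y-a|$, we have $|A^*g_a(y,\varphi(y))|^2\le1+\tau W(y)$, where
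\[
W(y)=-s(y_1-a_1)+q\bigl(\varphi(y)-H(a)\bigr)+N\bigl(\varphi(y)-H(a)\bigr)^2-\tfrac12\rho^2.
\]
We claim that, if $W(y)>-h^2$, then $y$ lies in the disc of a node $b$ of the same block as $a$, and
\begin{equation}\label{eq|claim}
|b-a|<2h,\qquad|b_1-a_1|<3h/\sqrt J.
\end{equation}

Suppose first that $y$ lies in a disc of stage $l<k$. If $l\not\equiv k\pmod m$, then $\rho$ is bounded below independently of $s_0$, while the other terms of $W$ tend to $0$ with $s_0$. Hence $W(y)\le-h^2$. If $l\equiv k\pmod m$, then $\rho\ge r_l$ and $s\le q\le s^\gamma\le\zeta_l$. Since $\zeta_l/r_l$ is small,
\[
W(y)\le\zeta_l\rho+(2+4N)\zeta_l^2-\tfrac12\rho^2\le-\tfrac14r_l^2\le-h^2.
\]

In all other cases $0\le\varphi(y)\le2\zeta$, so the third term of $W$ is at most $4N\zeta^2\le h^2/2$. If $y$ lies in no disc of stage at most $k$, then $\varphi(y)\le2\zeta_{k+1}\le\zeta/2$. As $q\zeta\ge s^2$, we get
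\[
W(y)\le s\rho-s^2+\tfrac12h^2-\tfrac12\rho^2\le\tfrac12(h^2-s^2)\le-h^2.
\]
If $y$ lies in a disc of stage $k$ belonging to another block, then $\rho\ge8s$. The second term of $W$ is at most $q(2\zeta-H(a))=s^2/J$, so again $W(y)\le-h^2$.

There remains the case where $y$ lies in the disc of a node $b$ of the same block as $a$. Put $t=J(b_1-a_1)/s$. Then
\[
q\bigl(H(b)-H(a)\bigr)-s(b_1-a_1)=-\frac{s^2}J\bigl(e^{-t}-1+t\bigr)\le-\frac{s^2}{3J}\min\{t^2,1\}.
\]
We have $\varphi(y)\le H(b)$, and replacing $y$ by $b$ in the first and last terms of $W$ costs at most $Csr\le h^2/2$. Therefore
\[
W(y)\le h^2-\frac{s^2}{3J}\min\{t^2,1\}-\frac12|b-a|^2.
\]
Since $s^2/(3J)>2h^2$, the inequality $W(y)>-h^2$ forces $J(b_1-a_1)^2<6h^2$ and $|b-a|^2<4h^2$. This proves the claim.

\smallskip
\emph{Counting.} As $\sigma\le h/\sqrt J$, we can select in each block of stage $k$ a subgrid of nodes whose step lies in $[6h/\sqrt J,7h/\sqrt J]$ in the first coordinate and in $[4h,5h]$ in the others. The total number of selected nodes is at least
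\[
cs^{-d}\cdot(s/h)^d\sqrt J\ge c\,h^{-d}\sqrt{\log(1/h)}.
\]
No node $b$ satisfies \eqref{eq|claim} for two selected nodes $a$. Hence the corresponding $g_a$ meet the assumptions of Lemma~\ref{lemma|disjoint} with $\eps=\tau h^2$. Their number exceeds $n$ when $h$ is a sufficiently small fixed multiple of $(\sqrt{\log n}/n)^{1/d}$, and the theorem follows.
\end{proof}

\section{An inequality for nearest points}

We turn to upper bounds. Let $\cov(E,t)$ be the least number of sets of diameter at most $t$ needed to cover $E$. For $x,p\in\R^N$ put
\[
\Delta_{x,p}(z)=|z-x|^2-2p\cdot(z-x)=|z-(x+p)|^2-|p|^2.
\]
When $x\in E$, the inequality $\Delta_{x,p}\ge0$ on $E$ means that $x$ is a point of $E$ nearest to $x+p$.

We shall use Mahler's inequality in the following form; see for instance \cite[Lemma 5]{AFM}. If $K\subset\R^d$ is a convex body with $0$ in its interior and $K^\circ=\{\xi:\xi\cdot u\le1\text{ for all }u\in K\}$, then
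\begin{equation}\label{eq|Mahler}
\vol(K)\vol(K^\circ)\ge c_d>0.
\end{equation}
The point of the next result is that the sum over scales stands under the square root.

\begin{prop}\label{prop|nearest}
Let $E\subset\R^N$ be bounded, and let $\mathcal C$ be a set of pairs $(x,p)\in E\times B$ such that $\Delta_{x,p}\ge0$ on $E$. Let $E_t$ be the set of those $x$ for which $(x,p)\in\mathcal C$ for some $|p|\le16\sqrt N\,t$. For $0<h\le1$ there is $X\subset E$ such that $\min_X\Delta_{x,p}\le Ch^2$ for all $(x,p)\in\mathcal C$, and
\[
\#X\le\cov(E,h)+C\Bigl(h^{-d}\cov(E,h)\sum_tt^d\cov(E_t,t)\Bigr)^{1/2}.
\]
The sum is over the numbers $t=2^jh\le1$ with $j\ge0$ an integer, and $C$ depends only on $N$.
\end{prop}
\begin{proof}
Partition $E$ into $\cov(E,h)$ \emph{cells} of diameter at most $h$, and put one point of each cell in $X$. This takes care of the pairs with $|p|\le8\sqrt Nh$. The other pairs fall into $2N$ classes according to the place and sign of a coordinate of $p$ of largest modulus. We treat each class separately, so we may assume that $\bar p\ge|p|/\sqrt N>8h$.

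To such a pair we attach the number $t=2^jh$ with $8t\le\bar p<16t$; note that $x\in E_t$. We also attach the point $y=x+\theta p$ determined by
\[
\bar y\in t\Z,\qquad2t\le\bar y-\bar x<3t.
\]
Then $1/8\le\theta\le1/2$ and $|y-x|\le3\sqrt Nt$. The function $\Delta(z)=|z-y|^2-|x-y|^2$ satisfies
\begin{equation}\label{eq|half}
\Delta(z)=\theta\Delta_{x,p}(z)+(1-\theta)|z-x|^2\ge\tfrac18\Delta_{x,p}(z)+\tfrac12|z-x|^2,\qquad z\in E.
\end{equation}

Let $L=24\sqrt N$. For as long as possible, select pairs, with data $(x_i,y_i,t_i,\Delta_i)$, such that
\begin{equation}\label{eq|greedy}
\Delta_i(x_k)>Lh^2\qquad\text{for all }k<i,
\end{equation}
each time taking $t_i$ as large as possible. Then $t_1\ge t_2\ge\cdots$. If the process stops, then by \eqref{eq|half} every pair of the class has $\min_k\Delta_{x,p}(x_k)\le8Lh^2$, and we add the $x_k$ to $X$. It is thus enough to bound the length $n$ of any finite sequence so obtained.

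Let $K_i\subset\R^d$ be the closed convex hull of the ball $\{|u|\le h^2/t_i\}$ and of the points
\[
\frac{h^2}{h^2+\Delta_i(z)}\,(z-x_i)',\qquad z\in E.
\]
By \eqref{eq|half}, $K_i$ is contained in the ball $\{|u|\le h\}$.

\smallskip
\emph{Packing the polars.} If $\xi\in h^2K_i^\circ$, then $|\xi|\le t_i$ and $\xi\cdot(z-x_i)'\le h^2+\Delta_i(z)$ for $z\in E$. Hence
\begin{equation}\label{eq|almost}
|z-y|^2-|x_i-y|^2\ge-h^2\qquad\text{for }z\in E,\quad y\in y_i+\tfrac12h^2(K_i^\circ\times\{0\}).
\end{equation}
The sets $Z_i=y_i+\frac14h^2(K_i^\circ\times\{0\})$ are pairwise disjoint. Indeed, suppose that $y\in Z_i\cap Z_k$ with $k<i$, and consider the affine function $\phi(u)=|x_k-u|^2-|x_i-u|^2$. Applying \eqref{eq|almost} with index $k$ gives $\phi(y)\le h^2$, and applying it with index $i$ gives $\phi(2y-y_i)\ge-h^2$. Thus $\Delta_i(x_k)=\phi(y_i)\le3h^2$, contrary to \eqref{eq|greedy}.

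The $Z_i$ with $t_i=t$ lie in the hyperplanes $\{\bar y\in t\Z\}$, within distance $4\sqrt Nt$ of $E_t$. Comparing $d$-dimensional volumes, we obtain
\begin{equation}\label{eq|pack1}
\sum_i\vol(K_i^\circ)\le Ch^{-2d}\sum_tt^d\cov(E_t,t).
\end{equation}

\smallskip
\emph{Packing the bodies.} Let $k<i$ and let $x_i,x_k$ lie in the same cell. We show that $x_i'+\frac12K_i$ and $x_k'+\frac12K_k$ are disjoint, even when $t_i\ne t_k$.

Since $|x_i-x_k|\le h\le t_i$, we have $t_i\le\bar y_i-\bar x_k\le4t_i$. So there is $s$ with $0<s\le2t_i/t_k\le2$ such that $y^*=x_k+s(y_k-x_k)$ has the same last coordinate as $y_i$. By the triangle inequality, $|y^*-y_i|\le10\sqrt Nt_i$. Put
\[
\Delta^*(z)=|z-y^*|^2-|x_k-y^*|^2=s\Delta_k(z)+(1-s)|z-x_k|^2.
\]
Then $0\le\Delta^*\le2\Delta_k$ on $E$, because the right-hand side is affine in $s$ and these inequalities hold for $s=0$ and $s=2$ by \eqref{eq|half}.

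The function $\ell=\Delta_i-\Delta^*$ is affine with gradient $2(y^*-y_i)$. It therefore depends only on $z'$, and we may view it as a function on $\R^d$. It satisfies
\[
|\nabla\ell|\le20\sqrt Nt_i,\qquad\ell(x_i')\le0,\qquad\ell(x_k')>Lh^2,\qquad
-2\Delta_k(z)\le\ell(z')\le\Delta_i(z)\quad(z\in E).
\]
The set $x_i'+\frac12K_i$ is the closed convex hull of the ball of radius $h^2/(2t_i)$ about $x_i'$ and of the points $(1-\vartheta)x_i'+\vartheta z'$, where $z\in E$ and $\vartheta=\frac12h^2/(h^2+\Delta_i(z))$. We have $\ell\le10\sqrt Nh^2$ on the ball and $\ell\le h^2/2$ at these points. So $\ell\le10\sqrt Nh^2$ on $x_i'+\frac12K_i$. In the same way, using $t_k\ge t_i$, we find that
\[
\ell\ge\min\{L-10\sqrt N,\ \tfrac12L-1\}\,h^2\ge11\sqrt Nh^2\qquad\text{on }x_k'+\tfrac12K_k.
\]
The two sets are thus disjoint. Those coming from one cell lie in a ball of radius $2h$, whence
\begin{equation}\label{eq|pack2}
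\sum_i\vol(K_i)\le Ch^d\cov(E,h).
\end{equation}

By \eqref{eq|Mahler}, $n\le C\sum_i(\vol(K_i)\vol(K_i^\circ))^{1/2}$. The Cauchy--Schwarz inequality, \eqref{eq|pack1} and \eqref{eq|pack2} now give the result.
\end{proof}

\section{Maxima of harmonic functions}

We call a set $Y\subset\R^N$ \emph{solid}, with constant $c_0>0$, if for all $x\in Y$ and $0<t\le1$ the set $\{z\in Y:|z-x|\le t\}$ contains a closed ball of radius $c_0t$. This is the interior corkscrew condition, and the closure of a bounded Lipschitz domain satisfies it. Dilation by a factor at least $1$ preserves it, with the same constant.

For a homogeneous polynomial $P$, put $\|P\|=\max_{|v|=1}|P(v)|$. There are $\beta\in(0,1)$ and a finite set $\Theta$ of unit vectors, depending only on $N$, such that the cones
\[
\Gamma_\theta=\{v\ne0:\ |v/|v|-\theta|\le\beta\},\qquad\theta\in\Theta,
\]
have the following property. For each homogeneous harmonic polynomial $P$ of degree $k\in\{1,2,3,4\}$ there is $\theta\in\Theta$ with
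\begin{equation}\label{eq|cone}
P(v)\ge\beta\|P\|\,|v|^k,\qquad v\in\Gamma_\theta.
\end{equation}
When $k=2$, we may also require that a given linear form be nonnegative on $\Gamma_\theta$.

To see this, note that $P$ has mean zero on the unit sphere. By compactness, $P\ge c\|P\|$ on a spherical cap of fixed radius. If $k=2$ the opposite cap works as well, and the intersection of one of the two with a given closed hemisphere contains a cap of half the radius. It suffices to take $\Theta$ dense enough and $\beta$ small enough.

Let $\pi_\theta$ be the orthogonal projection onto $\theta^\perp$. If $\pm v\notin\Gamma_\theta$, then $|\pi_\theta v|\ge c|v|$. Suppose that $F$ has diameter at most $b$, that $0<a\le b$, and that $z-x\notin\Gamma_\theta$ for all $x,z\in F$ with $|z-x|>a$. Projecting a maximal subset of $F$ with mutual distances greater than $a$, we get
\begin{equation}\label{eq|graph}
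\cov(F,a)\le C(b/a)^d.
\end{equation}

In the next lemma, the polynomials attached to different points need not be related in any way.

\begin{lemma}\label{lemma|contact}
Let $m\in\{2,4\}$ and $E\subset Y\subset\R^N$, where $E$ has diameter at most $1$. Suppose that for each $x\in E$ there are harmonic polynomials $P_1,\dots,P_m$, with $P_k$ homogeneous of degree $k$, such that $\max_k\|P_k\|\ge1/16$ and
\begin{equation}\label{eq|contact}
\sum_{k=1}^mP_k(v)\le3|v|^{m+1}\qquad\text{whenever }x+v\in Y,\ |v|\le1.
\end{equation}
Then the following hold for $0<t\le1$.
\begin{enumerate}[label=(\alph*)]
\item If $m=4$, then $\cov(E,t)\le Ct^{-d}\log^8(2/t)$.
\item If $m=2$, then $\cov(E,t)\le Ct^{-d}$.
\item If $m=2$ and $Y$ is solid, then the set $F_t$ of those $x\in E$ for which one can take $\|P_1\|\le t$ satisfies $\cov(F_t,t)\le Ct^{-d+\eta}$.
\end{enumerate}
The constants $C$ and $\eta>0$ depend only on $N$ and, in (c), on $c_0$.
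\end{lemma}
\begin{proof}
(a) Fix $x\in E$. Put $a_k=\|P_k\|$ for $k\le4$ and $a_5=3$, and let $\theta_k$ be given by \eqref{eq|cone} for $P_k$. Say that $k\le4$ \emph{dominates} at $\rho\in(0,1]$ if $\beta a_k\rho^k>4a_l\rho^l$ for all $l\in\{1,\dots,5\}\setminus\{k\}$. In that case \eqref{eq|contact} shows that $Y$ contains no point $x+v$ with $v\in\Gamma_{\theta_k}$ and $|v|=\rho$.

The radii at which a given $k$ dominates form an interval, and these four intervals are disjoint. Suppose that no index dominates at $\rho$. Either $a_5\rho^5$ is the largest of the five numbers $a_l\rho^l$, which forces $\rho\ge1/48$, or two of these numbers are positive and within a factor $4/\beta$ of each other. Hence $\log\rho$ lies in a union of boundedly many intervals of bounded length.

We may assume that $t=2^{-J}$. Let $I_k$ be the set of $j\in\{0,\dots,J-1\}$ such that $k$ dominates throughout $[2^{-j-1},2^{-j}]$. The $I_k$ are disjoint intervals of integers, and at most $C$ values of $j$ lie in none of them. Sort the points of $E$ into at most $C(J+1)^8$ classes according to $(I_k,\theta_k)_{k\le4}$.

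We cover one class by going down the scales. If $I_k=\{i,\dots,j-1\}$, then by \eqref{eq|graph} a subset of the class of diameter at most $2^{-i}$ splits into at most $C2^{(j-i)d}$ sets of diameter at most $2^{-j}$. At each remaining scale, halving the diameter costs a factor $C$. So the class is covered by $C2^{Jd}$ sets of diameter at most $t$.

(b) Put $b=\beta/200$. If $\|P_2\|\ge1/16$, choose $\theta$ as in \eqref{eq|cone} for $P_2$, with $P_1\ge0$ on $\Gamma_\theta$. Otherwise $\|P_1\|\ge1/16$, and we choose $\theta$ as in \eqref{eq|cone} for $P_1$. In both cases $P_1(v)+P_2(v)>3|v|^3$ for $v\in\Gamma_\theta$ with $|v|\le b$. Split $E$ into boundedly many sets of diameter at most $b$ on which $\theta$ is constant, and apply \eqref{eq|graph}.

(c) We may assume that $t$ is small, so that $\|P_2\|\ge1/16$ at each $x\in F_t$. Choose $\theta$ as in \eqref{eq|cone} for $P_2$, and let $C_1=64/\beta$. Since $P_2$ is even and $\|P_1\|\le t$, it follows from \eqref{eq|contact} that
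\begin{equation}\label{eq|double}
x+v\notin Y\qquad\text{for }v\in\Gamma_\theta\cup(-\Gamma_\theta),\quad C_1t\le|v|\le b.
\end{equation}
It is enough to cover a set $F\subset F_t$ of diameter at most $b/2$ on which $\theta$ is constant.

Let $x\in F$ and $2C_1t/c_0\le\rho\le b/2$. Within distance $\rho$ of $x$, the set $Y$ contains a ball of radius $c_0\rho$, with center $y$ say. No $x^*\in F$ can satisfy $|\pi_\theta(x^*-y)|\le c_0\rho/2$. Otherwise the line $x^*+\R\theta$ would meet this ball in a segment of length at least $c_0\rho\ge2C_1t$ lying within distance $b$ of $x^*$, contrary to \eqref{eq|double}. Thus the ball of $\theta^\perp$ with center $\pi_\theta x$ and radius $\rho$ contains a ball of radius $c_0\rho/2$ that misses $\pi_\theta F$.

Consider a cube in $\theta^\perp$ of side $l\in[8C_1t/c_0,b]$. Either the concentric cube of side $l/2$ misses $\pi_\theta F$, or the above applies at one of its points with $\rho=l/4$. So, for an integer $M\ge3$ depending only on $N$ and $c_0$, one of its $M^d$ subcubes of side $l/M$ misses $\pi_\theta F$. Iterating, we get $\cov(\pi_\theta F,t)\le Ct^{-d+\eta}$, where $M^{d-\eta}=M^d-1$. Finally, by \eqref{eq|double}, two points of $F$ whose projections are within distance $t$ are themselves within distance $Ct$.
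\end{proof}

Let $\W$ be the set of functions $w$, harmonic in a neighborhood of $B$, whose differentials of orders $1$ to $5$ have norm at most $1$ on $B$. A nonempty finite set $X\subset S$ is an \emph{$\eps$-mesh} for $S$ if
\[
\max_Sw\le\max_Xw+\eps\qquad\text{for all }w\in\W.
\]

\begin{theorem}\label{thm|mesh}
For $0<\eps\le1$, the set $S$ has an $\eps$-mesh with at most
\[
C\eps^{-d/2}\sqrt{\log(2/\eps)}
\]
points, where $C$ depends only on $N$. If $S$ lies in a hyperplane or is solid, then $C\eps^{-d/2}$ points suffice, with $C$ depending also on $c_0$ in the solid case.
\end{theorem}
\begin{proof}
It is enough to construct a $C\eps$-mesh of the stated size. Consider all pairs $(w,x)$ where $w\in\W$ and $x$ maximizes $w$ on $S$. Say that $z\in S$ \emph{serves} $(w,x)$ if $w(x)-w(z)\le C\eps$. Put $\Lambda=1$ in the solid case and $\Lambda=\sqrt{\log(2/\eps)}$ in general.

Let $P_k$ be the homogeneous terms of the Taylor expansion of $w$ at $x$. They are harmonic, $\|P_k\|\le1$ for $1\le k\le4$, and
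\begin{equation}\label{eq|Taylor}
\Bigl|w(x+v)-w(x)-\sum_{k=1}^4P_k(v)\Bigr|\le|v|^5,\qquad x+v\in B.
\end{equation}
We attach two powers of $2$ to the pair. The first is the smallest $r\le1$ such that
\[
r^5\ge\eps\qquad\text{and}\qquad\|P_k\|\le r^{5-k}\quad(1\le k\le4).
\]
The second is the smallest $R\le r$ such that
\[
r^2R^3\ge\eps\qquad\text{and}\qquad\|P_k\|\le r^2R^{3-k}\quad(k=1,2).
\]
They exist because $r=1$ and $R=r$ qualify.

If $r^5<32\eps$, then by \eqref{eq|Taylor} any point of $S$ within distance $\eps^{1/5}$ of $x$ serves the pair. All such pairs are therefore served by $C\eps^{-N/5}\le C\eps^{-d/2}$ points.

Now fix $r$ and $R$, with $r^5\ge32\eps$. Split the points $x$ of the corresponding pairs into at most $Cr^{-N}$ sets of diameter at most $r$, and dilate by $1/r$. By the minimality of $r$, one of the polynomials $r^{k-5}P_k$ has norm at least $1/16$. They satisfy \eqref{eq|contact} with $m=4$ and $Y=r^{-1}S$, by \eqref{eq|Taylor} and the maximality of $w(x)$. Hence Lemma~\ref{lemma|contact}(a) splits these points $x$ into at most
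\begin{equation}\label{eq|pieces}
Cr^{-N}(r/R)^d\log^8(2r/R)
\end{equation}
\emph{pieces} of diameter at most $R$.

Put $\omega=r^2R^3\in[\eps,1]$. We claim that the pairs with parameters $r,R$ and with $x$ in a given piece are served by
\begin{equation}\label{eq|perpiece}
C(\omega/\eps)^{d/2}\Lambda
\end{equation}
points. The polynomials $\widetilde P_k=R^kP_k/\omega$, $k=1,2$, have norm at most $1$. By \eqref{eq|Taylor} and the bounds on $P_3$ and $P_4$,
\begin{equation}\label{eq|Taylor2}
\Bigl|\frac{w(x+Rv)-w(x)}\omega-\widetilde P_1(v)-\widetilde P_2(v)\Bigr|\le3|v|^3,\qquad x+Rv\in B,\ |v|\le1.
\end{equation}
If $\omega<8\eps$, one point of the piece serves all these pairs. Otherwise the minimality of $R$ gives $\max\{\|\widetilde P_1\|,\|\widetilde P_2\|\}\ge1/4$. Then Lemma~\ref{lemma|contact} applies with $m=2$, $Y=R^{-1}S$, and $E$ the piece dilated by $1/R$.

Define $p$ by $8p\cdot v=\widetilde P_1(v)$. For $z$ in the piece, \eqref{eq|Taylor2} yields
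\[
0\le w(x)-w(z)\le4\omega\,\Delta_{x/R,\,p}(z/R).
\]
We may thus apply Proposition~\ref{prop|nearest} to the pairs $(x/R,p)$, with $h^2=\eps/\omega$. The resulting set, dilated back, serves all the pairs in question. By Lemma~\ref{lemma|contact}(b), $\cov(E,h)\le Ch^{-d}$ and each of the at most $C\log(2/\eps)$ terms $t^d\cov(E_t,t)$ is bounded. If $S$ is solid, then $E_t\subset F_{128\sqrt Nt}$, so by Lemma~\ref{lemma|contact}(c) these terms are at most $Ct^\eta$ and their sum is bounded. This proves the claim.

Multiply \eqref{eq|pieces} by \eqref{eq|perpiece}, and sum over the powers of two $r\le1$ and $\rho=R/r\le1$. The total number of points is at most
\[
C\eps^{-d/2}\Lambda\sum_rr^{5d/2-N}\sum_\rho\rho^{d/2}\log^8(2/\rho)\le C\eps^{-d/2}\Lambda,
\]
because $5d/2>N$.

It remains to treat the case where $S$ lies in a hyperplane $\Pi$. Here the classical construction of \cite{BI,Dud} suffices. Let $h=\sqrt\eps$. Choose $Ch^{-d}$ points of $\Pi$ coming within distance $h$ of every point of $\Pi\cap2B$, and let $X$ contain a point of $S$ nearest to each of them. Given $(w,x)$, let $p$ be the component of $\nabla w(x)$ parallel to $\Pi$. Then $0\le w(x)-w(z)\le\frac12\Delta_{x,p}(z)$ on $S$. Put $y=x+p/2$, and let $z\in X$ correspond to a chosen point within distance $h$ of $y$. Then
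\[
\tfrac12\Delta_{x,p}(z)+\tfrac12|z-x|^2=|z-y|^2-|x-y|^2\le2h|z-x|.
\]
Hence $\Delta_{x,p}(z)\le4h^2$, and $z$ serves $(w,x)$.
\end{proof}

\section{Rates of convergence}

A mesh controls $\kappa$ once it contains two nearby points. These are used to adjust the norm by a pair of opposite dipoles, a device taken from the proof of \cite[Lemma A.2]{BHV}.

\begin{lemma}\label{lemma|meshkappa}
Assume (H1). If $X$ is an $\eps$-mesh for $S$ containing two distinct points $a,b$ with $|a-b|\le\eps$, then $\kappa(V(X))\le C\eps$, where $C$ depends only on $A$.
\end{lemma}
\begin{proof}
By interior estimates there is $C_1$ such that $C_1^{-1}\be\cdot A^*g\in\W$ whenever $|\be|=1$ and $\|g\|_\HH\le1$. Maximizing over $\be$, we get
\[
\max_S|A^*g|\le\max_X|A^*g|+C_1\eps,\qquad\|g\|_\HH\le1.
\]
The two maxima are the support functions of the images under $A$ of the unit balls of $\M(S)^N$ and $V(X)$. The second image is compact and convex. By the separation theorem, for each $\bmu\in\M(S)^N$ of norm $1$ there is $\bnu\in V(X)$ with $\|\bnu\|_{TV}\le1$ and $\|A(\bmu-\bnu)\|_\HH\le C_1\eps$.

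For a unit vector $\be$, the measure $\be(\delta_a-\delta_b)$ has norm $2$, and its image under $A$ has norm at most $C_1\eps$. By continuity, $\bnu+t\,\be(\delta_a-\delta_b)$ has norm exactly $1$ for some $t\in[0,1]$. Thus $\kappa(V(X))\le2C_1\eps$.
\end{proof}

\begin{theorem}\label{thm|upper}
Assume (H1). Every infinite compact set $S\subset B$ contains a dense sequence $(x_k)$ such that the spaces $V_n=V(\{x_1,\dots,x_n\})$ satisfy
\[
\kappa(V_n)\le C\Bigl(\frac{\sqrt{\log n}}n\Bigr)^{2/d},\qquad n\ge2,
\]
where $C$ depends only on $A$. If $S$ lies in a hyperplane or is solid, the sequence can be chosen so that $\kappa(V_n)\le Cn^{-2/d}$, with $C$ depending also on $c_0$ in the solid case.
\end{theorem}
\begin{proof}
For $j\ge1$ let $X_j$ be a $2^{-j}$-mesh given by Theorem~\ref{thm|mesh}. Add to it two distinct points of $S$ at distance at most $2^{-j}$, and the $j$-th term of a fixed dense sequence in $S$. Enumerate $X_1,X_2,\dots$ in turn, allowing repetitions. The first $n$ terms contain $X_j$ as soon as $n\ge C2^{jd/2}\sqrt j$, and the factor $\sqrt j$ is absent in the two special cases. Apply Lemma~\ref{lemma|meshkappa} with the largest such $j$. The boundedly many $n$ for which there is no such $j$ are covered by the inequality $\kappa(V_n)\le\max\{1,\|A\|\}$.
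\end{proof}

Put $\kappa_n(S)=\inf\{\kappa(V):V\subset\M(S)^N,\ \dim V\le n\}$, and write $\asymp$ for inequalities in both directions with constants independent of $n\ge2$.

\begin{corollary}\label{coro|order}
Assume (H1) and (H2). With the supremum taken over infinite compact sets $S\subset B$,
\[
\sup_S\kappa_n(S)\asymp\Bigl(\frac{\sqrt{\log n}}n\Bigr)^{2/d},
\]
and for each $\alpha\in(0,1)$ this order is attained by a single $C^{1,\alpha}$ graph. If $S$ is a convex body, the closure of a $C^2$ domain, or a subset of a hyperplane of positive $d$-dimensional measure, then $\kappa_n(S)\asymp n^{-2/d}$. For fixed $\lambda\in(0,\lambda_0]$, both statements hold with $\E_\lambda$ in place of $\kappa$.
\end{corollary}
\begin{proof}
Since $\dim V_n\le Nn$, the upper bounds follow from Theorem~\ref{thm|upper} and \eqref{eq|Ekappa}. The lower bounds are Theorems~\ref{thm|surface} and~\ref{thm|lower}. The hypothesis of the latter is clear for convex bodies and for subsets of a hyperplane. For a $C^2$ domain it holds because the Gauss map is Lipschitz and sends the intersection of $S$ with the boundary of its convex hull onto the unit sphere.
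\end{proof}

\begin{rmk}
In each of these cases, dipoles at fixed points are optimal among all subspaces, up to a constant. For the magnetization problem on a cube, the best order is $1/n$, whereas by Remark~\ref{rmk|voxel} the piecewise constant magnetizations on $n$ equal voxels have $\kappa(V)\ge cn^{-1/3}$. We have not determined the sharp dependence of $\E_\lambda$ on $\lambda$ as $\lambda\to0$.
\end{rmk}

\appendix
\section{}

\begin{lemma}\label{lemma|magnet}
The magnetization operator of Section 1 satisfies (H1) and (H2).
\end{lemma}
\begin{proof}
The field $A^*g$ is the gradient of
\[
y\mapsto\frac1{4\pi}\int_Qg(x)\,\mathbf v\cdot\nabla_x\frac1{|x-y|}\,dx,
\]
which is harmonic off $Q$. As $Q$ is at positive distance from $B'$, (H1) follows.

By the Hahn--Banach theorem, (H2) will follow if every $\bmu\in\M(B')^3$ with $A\bmu=0$ annihilates $\mathcal P$. We use a standard continuation argument; compare \cite{BVHNS}. The function $\mathbf v\cdot\nabla\Phi_\bmu$ is harmonic outside $B'$, tends to $0$ at infinity, and vanishes on $Q$. By analyticity it vanishes on the plane of $Q$. By the maximum principle it vanishes on the half-space bounded by this plane that misses $B'$, hence on all of $\R^3\setminus B'$.

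Each point outside $B'$ is the origin of a half-line parallel to $\mathbf v$ that misses $B'$, and $\Phi_\bmu$ tends to $0$ at infinity. So $\Phi_\bmu=0$ outside $B'$. Therefore $\bmu$ annihilates the gradient of every single layer potential carried by a sphere concentric with $B'$ and of larger radius. Inside that sphere, the single layer potential of a spherical harmonic is a nonzero multiple of the corresponding homogeneous harmonic polynomial. Hence $\bmu$ annihilates $\mathcal P$.
\end{proof}

\end{document}
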